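# Truthful and Nearly Competitive One-sided Matching on Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-sided matching on a social network, agents must be given a reason to invite their neighbors. This is known to conflict with exact optimality and stability. We show that the conflict fades in large markets, in two settings. We measure an allocation by its *gap*: the fraction of agent–item pairs in which, at the best supporting prices, the agent can afford the item and prefers it to her match. The gap is zero only for Top Trading Cycle (TTC), and it bounds the density of blocking cycles and of Pareto-improving cycles.

For every ε > 0 we give two lotteries over exactly incentive compatible and individually rational mechanisms, neither of which knows the number n of agents. The first has expected gap at most ε for every preference profile, on every network whose mean depth is at most δ(ε)n. The second has expected gap at most ε on every sufficiently large undirected network, when the agents of an arbitrary profile are placed on it at random. The size thresholds are very large, and exact stability under complete components is not guaranteed.

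## 1 Introduction

A market that grows by invitation depends on its participants to bring in their friends. In house exchange, a larger market offers more items, but also more competitors. An agent who is about to receive her favorite item may lose it to a friend she invites. Hence TTC, which computes the competitive allocation, does not reward invitation.

Yang et al. [2022] showed that the invitation incentive is incompatible with stability, and with Pareto optimality plus individual rationality. They weakened stability to coalitions of mutual neighbors (Stable-CC), achieved it with Leave and Share (LS), and asked what optimality is attainable. Their counterexamples have three agents. This leaves open whether invitation incentives distort a large market substantially or only at the margin.

This paper keeps the incentives exact and approximates the competitive allocation itself. We divide the agents into groups of constant size in such a way that nobody gains by hiding a neighbor. There are two difficulties. First, separate groups must arrive at compatible prices, or else many agents could block across groups. Second, on a network such as a path, almost every agent can disconnect other members of her group.

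Our contributions are as follows.

- We design a truthful rule for a group whose independent runs on random samples produce approximately compatible prices, for every preference profile.
- We propose *Split and Trade*. Its expected gap is at most ε for every profile, on every directed or undirected network of mean depth at most δ(ε)n (Theorem 3). This covers all large networks of sublinear diameter.
- We propose *Relay and Trade*. Its expected gap is at most ε on every sufficiently large undirected network, for any profile placed at random (Theorem 4). In the same setting, LS can have a gap bounded away from zero.

### 1.1 Related Work

TTC appears in Shapley and Scarf [1974]. With strict preferences it gives the unique competitive allocation [Roth and Postlewaite, 1977], and it is the only truthful, individually rational and Pareto optimal rule [Ma, 1994].

Kawasaki et al. [2021] proved impossibilities for house exchange with invitations and gave a mechanism for trees, which Yang et al. call Swap With Children (SWC). You et al. [2022] and Zhang and Tang [2023] designed further mechanisms for trees. Song et al. [2025] proposed Connected Trading Cycles, which targets optimality and stability within complete components. The stability and optimality notions in this line restrict which agents may act together. Ours allow any agents to do so, but are approximate.

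Several ingredients are borrowed. Our stack procedure on a tree follows Abdulkadiroğlu and Sönmez [1999], with the choice sets of You et al. [2022], although our trees are random and unrelated to the network. Random partition is a standard source of truthfulness [Alon et al., 2011]. Measuring instability by a proportion of pairs follows Eriksson and Häggström [2008]. The appendix uses a leaf count in the spirit of Burton and Keane [1989].

## 2 The Model

Each agent $i\in N$ owns an item $h_i$, has a strict ranking $\succ_i$ of the items, and has a neighbor set $r_i$. The network is *undirected* if the neighbor relation is symmetric. Agent $i$ reports a ranking and a subset of $r_i$. She is *qualified* if reported edges lead to her from a given initial set $N_0$.

A mechanism sees only $N_0$ and the qualified agents' reports, with rankings restricted to their items, and it reallocates these items. Everyone else keeps her item. We ignore agents who are unreachable even under truthful reports, and write $n=|N|$. The *mean depth* $d\in[1,n]$ is the average, over agents $i$, of the number of vertices on a shortest path from $N_0$ to $i$. The mechanism is told neither $n$ nor $d$.

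**Definition 1.** A deterministic mechanism is *individually rational* (IR) if a truthful agent never gets an item worse than her own. It is *incentive compatible* (IC) if, whatever the others report, no agent gains by misreporting her ranking, hiding neighbors, or both. A lottery over such mechanisms is *universally* IR and IC.

**Definition 2.** Prices $p$ *support* an allocation $\pi$ if $p(\pi_i)=p(h_i)$ for all $i$. A pair $(i,h)$ is *missed* if $p(h)\le p(h_i)$ and $h\succ_i\pi_i$. The *gap* of $\pi$ is the minimum number of missed pairs over supporting prices, divided by $n^2$.

Gap zero means that $\pi$ is competitive, so it is the TTC allocation.

**Definition 3.** A profile is *randomly placed* if its agents, with their items and rankings, are assigned to the vertices of the network by a uniformly random bijection.

A guarantee for all randomly placed profiles extends by averaging to every distribution that is invariant under renaming agents together with their items. The rankings may be arbitrarily correlated with each other.

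A cycle of distinct agents is *blocking* if each prefers the next agent's endowment to her own match. It is *improving* if each prefers the next agent's match to her own.

**Proposition 1.** *Let $\pi$ have gap $g$.*

*(a) For each $\ell\ge2$, there are at most $gn^\ell$ blocking cycles and at most $gn^\ell$ improving cycles of length $\ell$.*

*(b) Suppose the items come in $\kappa$ kinds, and every ranking lists each kind consecutively. After excluding at most $3n\sqrt{\kappa g}+2\kappa$ agents, no blocking or improving cycle moves all its members to better kinds.*

*Proof.* Fix optimal prices. Prices cannot rise at every step of a cycle, so each such cycle contains a missed pair. A missed pair lies in at most $n^{\ell-2}$ cycles of either sort, which gives (a).

For (b), let $a=\lfloor n\sqrt{g/\kappa}\rfloor+1$. Exclude the owners and recipients of the $a$ cheapest items of each kind (all its items, if there are fewer). Also exclude every agent with at least $a$ missed pairs. A remaining agent cannot afford a better-kind item owned or received by a remaining agent, since she could then afford $a$ such items. So prices would have to rise at every step. ∎

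## 3 Impossibility Results

We first show that a small gap is out of reach for LS, for SWC, and for Swap With Neighbors (SWN), all as defined by Yang et al. [2022].

**Proposition 2.** *On a path started from an endpoint, with $n$ even, there is a randomly placed profile on which SWN, SWC and LS have expected gap at least $1/64-o(1)$.*

*Proof.* Take two kinds of $n/2$ items. Each agent ranks the other kind first and her own item next.

On the path, SWN only swaps neighbors. In a cycle of SWC, all agents but the first take their parent's item. In LS, each round starts with a suffix of the path and the stack is an interval. In all three, therefore, an agent who trades takes a neighbor's item or gives hers to a neighbor.

By IR, an agent whose two neighbors own her kind does not trade. In expectation there are $(1/64-o(1))n^2$ pairs of such agents of opposite kinds. Each pair blocks, so Proposition 1(a) applies. ∎

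If the placement is adversarial too, exact Stable-CC is itself an obstacle.

**Proposition 3.** *For $n=3a$, there is a profile on a path at which every IC, IR and Stable-CC mechanism has gap at least $1/9$.*

*Proof.* Take the path $w_1,v_1,\dots,w_a,v_a,z_1,\dots,z_a$, started at $w_1$. Above her own item, $w_j$ ranks the $z$-items and then $h_{v_j}$; agent $v_j$ ranks only $h_{w_j}$; and each $z$-agent ranks only the $w$-items.

If $v_j$ hides her successor, Stable-CC makes her swap with $w_j$. By IC she also gets $h_{w_j}$ when truthful. So no $z$-agent trades, and all $a^2$ pairs $(w_i,z_j)$ block. ∎

## 4 The Mechanisms

### 4.1 Trade on Trees

Both mechanisms use the same rule inside a group. Fix an integer $m\ge2$. Take the full $m$-ary tree whose root-to-leaf paths have $12m^2$ nodes. Number its nodes $1,\dots,\sigma$ so that parents precede children. Put $R=\sigma m$ and $K=\sigma^R$.

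A *group* is a list of $K$ agents. Its *level-$r$ blocks* are obtained by cutting it into consecutive lists of length $\sigma^r$.

> **Trade on Trees (TT)**
>
> Initially everyone is unsettled. In round $r=1,\dots,R$:
>
> 1. In each level-$r$ block, shuffle each of its $\sigma$ sub-blocks uniformly and independently, for this round only. Form $\sigma^{r-1}$ trees, where node $j$ of tree $a$ is the $a$-th agent of sub-block $j$.
> 2. In each tree whose root is unsettled, push the root on a stack. While the stack is nonempty, the top agent chooses her favorite among the items of the stack agents and of her unsettled children.
>    - If she chooses a child's item, push that child.
>    - Otherwise, pop all agents from the owner of the chosen item to the top. Each receives the item she last chose and is *settled in round $r$*.
>
> Agents who are never settled keep their items and are given round number $R+1$.

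The price of an item will be minus its owner's round number.

To *serve* a list of agents, we cut it into consecutive groups and run TT on each. The fewer than $K$ agents left over keep their items. Independent shuffles are drawn in advance for every agent name, and a group uses those of its first agent.

### 4.2 Split and Trade

Fix an integer $W\ge K$, and give each agent an independent infinite string of fair bits. A *level-$j$ class* consists of the agents whose strings have a given prefix of length $j$. A member of a class is *visible* in it if a reported path from $N_0$ reaches her without containing another member. A class is *small* if it has at most $W$ visible members.

> **Split and Trade (ST)**
>
> 1. Assign each qualified agent to the lowest-level small class in which she is visible.
> 2. For each class, serve the agents assigned to it in the order of their strings.

The strings are almost surely distinct, so every qualified agent is assigned.

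### 4.3 Relay and Trade

On a path started from an endpoint, a class has at most one visible member, so ST makes no trade. Our second mechanism lets agents trade even when they can disconnect each other. An agent who cuts her only way forward loses her trade. An agent with several ways forward gets at least what any one of them would give her.

Fix $k\ge2$, and put $M=k^2$ and $T=M^2$. Draw $t$ uniformly from $\{2,\dots,T+1\}$. Independently give each agent a uniform word in $\{1,\dots,M\}^t$, and independently mark her with probability $1/k$. Add a dummy vertex $0$ that reports, and is deemed reported by, all of $N_0$.

Each word defines a class, and the classes are processed separately. Fix a word. Let $A$ be the set of agents with that word, called *members*. Let $B\supseteq A$ be the set of agents who share its first $t-1$ letters. Marked members are *gates* and keep their items. The other members are *traders*. Vertices outside $A$ are *relays*, and those in $B\setminus A$ are also called *beacons*.

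A *region* is a component of the graph on the relays in which two relays are adjacent if each reports the other. A member *touches* a region if one of its relays reports her. Suppose at least two members touch a region. One of them, $x$, is an *end* of it if some beacon lies on every path through the region from $x$ to another member. A *corridor* is a region with exactly two ends. Define

$$\Gamma(x)=\{y:\ x\text{ reports a relay of a corridor whose ends are }x,y\}.$$

The set $\Gamma(x)$ depends only on the reports of $x$ and the relays, and it can only shrink when $x$ hides neighbors. If $x$ is qualified, so are these corridors and all of $\Gamma(x)$.

Traders start out *open* and are later *closed*. A member is now called *visible* if a reported path from $0$ reaches her with no open trader in its interior.

Given a gate $s$ and an open trader $x\in\Gamma(s)$, a *route* is a sequence of distinct members $x_0=s,\ x_1=x,\dots,x_{l+1}$ such that:

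- $x_1,\dots,x_l$ are open traders and $x_{l+1}$ is a gate;
- $x_{i-1},x_{i+1}\in\Gamma(x_i)$ for $1\le i\le l$.

A trader $v$ is a *link* if $|\Gamma(v)|=2$ and a *fork* if $|\Gamma(v)|\ge3$. A route has no choice at a link. So if routes exist, either there is just one and it has no fork, or all routes agree up to a common first fork $u$.

In the latter case, list the traders of a route cyclically starting from $u$, and delete any set of links. The result is a *tour*, in which each agent receives the next one's item and the last receives $h_u$. A tour is *acceptable* if nobody gets an item worse than her own.

The *best tour* is chosen as follows. Agent $u$ picks her favorite item among the acceptable tours. Its owner then picks among the acceptable tours that begin this way, and so on until $h_u$ is picked. Thus the best tour *beats* every other acceptable tour: the last agent of their longest common initial segment prefers it.

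> **Relay and Trade (RT)**
>
> In each class, repeat:
>
> 1. If some visible gate $s$ has an open trader $x\in\Gamma(s)$, take the first such pair by name. Its *territory* is the set of open traders reachable from $x$ along $\Gamma$ through open traders.
>    - If there is a route without forks, serve its traders in route order.
>    - Otherwise, execute the best tour, if an acceptable tour exists.
>
>    Close the whole territory. Those who did not trade keep their items.
> 2. Otherwise, the visible open traders form a *batch*. Stop if it is empty. If not, serve it in order of names and close it.

## 5 Properties of the Mechanisms

Throughout this section all random choices are fixed. The network need not be undirected.

**Lemma 1.** *TT is IR, and no agent gains in it by misreporting her ranking. In each of its cycles, every agent takes the item of the cycle's next agent in list order, and the last takes the item of the first.*

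*Proof.* The stack is always a path from the root, and parents precede children in the list. This gives the claim on cycles.

The ranking of an agent $v$ is unused until she is pushed, and she is settled in that same round. Call a child *successful* if pushing her leads to a cycle containing $v$. This depends only on the stack and the child's subtree. It does not depend on $v$'s ranking or on which children were tried earlier. So $v$ can obtain exactly the items of the stack agents, including her own, and those of the successful children. Reporting truthfully gives her the best of these. ∎

**Theorem 1.** *ST is universally IR and IC.*

*Proof.* The visible members of a class containing $v$ do not depend on $v$'s report. These sets determine the class to which $v$ is assigned, and everyone assigned there with her. So she cannot affect her group, and Lemma 1 applies. ∎

For RT we need to combine two tours.

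**Lemma 2.** *Let $C,C'$ be distinct tours from routes $\rho,\rho'$. Suppose $z$ is the first agent of $C$ after their common initial segment who also lies on $C'$. Let $C''$ follow $C$ before $z$ and $C'$ from $z$ on. Then $C''$ is a tour. Its route is $\rho$ if $z$ precedes $u$ on $\rho$. Otherwise its route is $\rho$ up to $z$, followed by $\rho'$ after $z$.*

*Proof.* The first case holds because the routes agree up to $u$.

In the second case, call forks and gates *junctions*. A fork before $z$ on $\rho$ is either in the common segment or absent from $C'$. A fork from $z$ onward on $\rho'$ is on $C'$ and outside the common segment. So the spliced sequence repeats no junction.

Two routes through the same link share the whole portion between the two junctions around it, up to direction. If $z$ is a link, the directions agree, since otherwise the fork preceding $z$ on $\rho$ would be repeated. So the spliced sequence consists of whole portions, and a repeated link would force a repeated junction. It is therefore a route, and $C''$ arises from it by deleting links. ∎

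**Theorem 2.** *RT is universally IR and IC.*

*Proof.* IR follows from Lemma 1 and the definition of an acceptable tour.

For IC, fix an agent $v$ and the others' reports. Her item is decided in her own class, so we may assume she is a trader. Her report affects neither the step in which she is closed nor any earlier step. If she is closed in a batch, she cannot affect the batch, and Lemma 1 applies.

Suppose she is closed in a territory and gains by lying. She must then be on a route after the lie. Every route after the lie is also a route under the truth. If $v$ is truly a link, the lie leaves $\Gamma(v)$ unchanged, since it must retain two elements. So if the true route has no fork, she contradicts Lemma 1.

Otherwise, let $u$ be the true first fork, and let $C'$ be the cycle in which $v$ trades after lying. It follows the cyclic order of a route, by Lemma 1 or by the definition of a tour. It contains every true fork of that route, since only $v$'s status can have changed. Hence $C'$, started at $u$, is an acceptable tour under the truth.

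Let $C$ be the best tour under the truth. Agent $v$ is not in the common initial segment of $C$ and $C'$, because everyone there weakly prefers $C$. In particular $v\ne u$. So $u$ is still the first fork after the lie, and $C'$ is then the best tour. There are three cases.

1. *$v$ is not on $C$.* Then she is off its route or is a link. So $C$ remains an acceptable tour after the lie, and it beats $C'$.
2. *$v$ is on $C$, and $z=v$ in Lemma 2.* Then $C''$ is acceptable under the truth. It agrees with $C$ up to $v$ and gives her a better item, so it beats $C$.
3. *$v$ is on $C$ after $z$.* If $v$ is a fork, she can occur on the route of $C''$ only in the part taken from $\rho'$ after $z$, with the same two neighbors as there. If she is a link, $\Gamma$ is unchanged. Either way, $C''$ is a tour after the lie. It is acceptable, since its part from $C$ avoids $v$. It leaves $C'$ exactly as $C$ does, so it beats $C'$.

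Each case contradicts the choice of a best tour. ∎

## 6 Optimality Analysis

From now on all reports are truthful. The main step is to show that round numbers from different groups serve as common prices.

**Lemma 3.** *Fix any profile and any disjoint groups of $K$ positions among $n$ positions. Place the agents uniformly at random, and run TT independently in each group. Let $Y$ count the ordered pairs $(v,w)$ of grouped agents with $h_w\succ_v\pi_v$ and $\mathrm{round}(w)\ge\mathrm{round}(v)$. Then*

$$\mathbb E Y\le 5n^2/\sqrt m+3K^2n.$$

*Proof.* First suppose positions are filled by independent uniform draws from the profile. Give each draw a uniform tag in $[0,1]$, and let everyone rank copies of the same item by their tags. Call a tagged draw a *type*.

Let $\mu_r(E)$ be the probability that a uniformly random position of a level-$r$ block has its type in $E$ and is unsettled after round $r$. This is also the probability for a random position of the whole group. Write $|\mu_r|$ for the total mass.

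Consider one tree of round $r$. Its nodes are random positions of distinct level-$(r-1)$ blocks. They are therefore independent, and each is unsettled with type in $E$ with probability $\mu_{r-1}(E)$. Let $V$ be the number of agents pushed in this tree. The root gives $\mathbb EV\ge|\mu_{r-1}|$. For a pushed agent $v$, let $e(v)$ be the $\mu_{r-1}$-mass of the types whose items she prefers to her match. We claim that

$$\mathbb E\sum_{v\text{ pushed}}e(v)\le\frac4{\sqrt m}\,\mathbb EV.\tag{1}$$

*Internal nodes.* Let $c(v)$ be the number of pushed children of $v$. Every initially unsettled child whose item she prefers to her match was pushed. Hence $e(v)\le c(v)/m+\xi(v)$. Here $\xi(v)$ is the largest difference, over upper sets of her ranking, between the $\mu_{r-1}$-mass of the set and the fraction of her $m$ children who are initially unsettled and lie in it.

Whether $v$ is pushed does not depend on her descendants. Condition on this event and on her type, and treat settled children as ranked last. The Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] says that the empirical distribution function of $m$ independent samples errs by more than $\lambda$ somewhere with probability at most $2e^{-2m\lambda^2}$. Integrating, the conditional mean of $\xi(v)$ is at most $2/\sqrt m$. Since $\sum_v c(v)\le V$, internal nodes contribute at most $(3/\sqrt m)\,\mathbb EV$.

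*Leaves.* Put $\ell=6m^2$ and consider a root-to-leaf path $x_1,\dots,x_{2\ell}$. If its leaf is pushed, all its agents were unsettled. Moreover, for each $i<2\ell$, the item of $x_{i+1}$ is the favorite of $x_i$ among those of $x_1,\dots,x_{i+1}$.

Few orderings of a given set of $2\ell$ types have this property. There are at most $2\ell$ choices for $x_{2\ell-1}$, and she determines $x_{2\ell}$. After removing both, there are at most $2\ell-2$ choices for the preceding pair, and so on. All orderings are equally likely, so the leaf is pushed with probability at most

$$|\mu_{r-1}|^{2\ell}\,\frac{2\ell(2\ell-2)\cdots2}{(2\ell)!}\le\frac{\mathbb EV}{\ell!}.$$

There are fewer than $m^{2\ell}$ leaves, and $m^{2\ell}/\ell!\le(e/6)^\ell\le1/\sqrt m$. As $e(v)\le1$, this proves (1).

Now take uniformly random positions $v,w$ in two different groups. They are independent, and each position lies in exactly one tree per round. By (1), the probability that $v$ is settled in round $r$ and $(v,w)$ is counted is at most $(4/\sqrt m)\Pr[\mathrm{round}(v)=r]$. Roots are always settled, so $|\mu_R|\le(1-1/\sigma)^R\le e^{-m}$. Thus $(v,w)$ is counted with probability at most $5/\sqrt m$.

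Finally, filling two groups without replacement changes any probability by at most $2K^2/n$. At most $Kn$ pairs lie within a single group. The bound follows. ∎

Suppose an allocation agrees with TT on some of these groups, which together cover all but $U$ agents. Price their items by minus the round number, and price all other items at zero. These prices support the allocation, and at most $Y+2Un$ pairs are missed. Hence

$$\mathbb E\,\mathrm{gap}\le\frac5{\sqrt m}+\frac{3K^2}n+\frac{2\,\mathbb EU}n.\tag{2}$$

**Theorem 3.** *For every $\varepsilon>0$ there are $m$, $W$ and $\delta>0$ such that ST has expected gap at most $\varepsilon$ for every preference profile on every directed or undirected network with $d\le\delta n$.*

*Proof.* Since $n\ge1/\delta$, we may assume $n>W$. Call a class *crowded* if it has more than $W$ members. Call it *ideal* if it is not crowded but its parent is. The ideal classes partition the agents. Conditional on the sorted list of strings, the agents occupy its positions uniformly at random. So Lemma 3 applies to the groups obtained by serving every ideal class. It remains to bound $U$.

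*Leftovers.* Let $j_0$ be the first level with $n2^{-j_0}\le W$. Earlier levels contain fewer than $2n/W$ classes. Counting pairs of agents in a common class shows that level $j$ has at most $n^22^{-j}/W^2$ crowded classes in expectation. Over $j\ge j_0$ these sum to at most $2n/W$. So in expectation there are at most $4n/W+1$ ideal classes, each with fewer than $K$ leftovers.

*Disagreements.* Fix a shortest path from $N_0$ to each agent. ST serves an ideal class as a whole unless one of its members is of one of two sorts:

- (i) her path contains another member of that class;
- (ii) she is assigned to a crowded class.

Two given agents share an ideal class with probability at most $W/n$. So at most $Wd$ agents are of sort (i) in expectation.

For sort (ii), condition on a class having $a>W$ members. A random member is invisible with probability at most $da/n$. Applying this to $W+1$ random members, the class is small with probability at most $(W+1)da/n$. An agent lies in a crowded level-$j$ class with probability at most $\min(1,n2^{-j})$. The expected number of small crowded classes at level $j$ is therefore at most

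$$\min\{2^j,\ (W+1)\,d\min(1,n2^{-j})\}.$$

These terms sum to $O(Wd\log(2n/d))$. Each such class receives at most $W$ agents, and each agent of either sort spoils one ideal class. Hence

$$\mathbb EU\le K(4n/W+1)+O\big(W^3d\log(2n/d)\big).$$

In (2), choose $m$ large, then $W$ large, then $\delta$ small. ∎

For RT, the count of ungrouped agents is a statement about graphs alone. It is proved in the appendix.

**Lemma 4.** *On every undirected network, the expected number of agents whom RT places in no group is at most $(K+1)(286n/k+6kM^{T+1})$.*

**Theorem 4.** *For every $\varepsilon>0$ there are $m$, $k$ and $n_0$ such that RT has expected gap at most $\varepsilon$ for every randomly placed profile on every undirected network with $n\ge n_0$.*

*Proof.* The groups depend on the network and the random choices, but not on the rankings. So (2) applies. Choose $m$, then $k$, then $n_0$, using Lemma 4. ∎

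These results also bear on the benchmark of Yang et al., where rankings are independent and uniform. Fix $\eta>0$. By Chernoff and union bounds, with high probability any $\lceil\eta n\rceil$ agents and any $\lceil\eta n\rceil$ items form at least $\eta^3n^2/2$ pairs with the item in the agent's top $\eta n$. Apply this to the cheapest items and to agents who do not own them. A gap below $\eta^3/2$ then leaves fewer than $2\lceil\eta n\rceil$ agents outside their top $\eta n$.

## 7 Conclusion

Exact invitation incentives are compatible with an approximately competitive outcome in two settings: arbitrary preferences on networks of sublinear mean depth, and randomly placed preferences on all large undirected networks.

The results are asymptotic. Our proofs make $1/\delta$ doubly exponential, and $n_0$ triply exponential, in a power of $1/\varepsilon$. We do not settle adversarial placement on networks of linear depth. By Proposition 3, a positive answer there would have to give up exact Stable-CC.

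## Appendix: Proof of Lemma 4

Let $G$ be the network with vertex $0$ added. It is connected.

### A.1 Random vertex sets and threads

For $X\subseteq N$, an *$X$-piece* is either

- a component of $G-X$ with at least two neighbors in $X$, or
- an edge inside $X$ whose endpoints are not both adjacent to one component of $G-X$.

Let $I_X$ be the bipartite graph joining each piece to its neighbors, or endpoints, in $X$. Write $\deg_X$ for degree in $I_X$. Two vertices of $X$ share a piece exactly when a path with no interior vertex in $X$ joins them. Cutting paths at their vertices in $B$ gives the following.

**Fact.** *Let $X\subseteq B$, and let $P$ be a component of $G-X$ with at least two neighbors in $X$. The nodes of $I_B-X$ that meet $P$ form a component with the same neighbors in $X$. Distinct $P$ give distinct components. Walks between these neighbors through $P$, and through this component, realize the same sequences of $B$-vertices.*

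For $S\subseteq B$ and $v\in B\setminus S$, let $c(v)$ now count the components of $I_B-S-v$ adjacent to both $v$ and $S$. An edge that is an $(S\cup\{v\})$-piece remains a $B$-piece. Together with the Fact, this gives

$$\deg_{S\cup\{v\}}(v)\le c(v)\le\deg_B(v).\tag{3}$$

Let $B$ contain each agent independently with probability $q$, and put

$$f(q)=\frac1n\sum_{v\in N}\mathbb E\deg_{B\cup\{v\}}(v).$$

**Lemma 5.** *The function $f$ is nondecreasing, and $f(q)\le3$ for $q\le1/4$.*

*Proof.* Monotonicity follows from (3).

The number of components of $G-B-v$ adjacent to $v$ is independent of whether $v\in B$. If $v\notin B$, it is at most the degree of $v$ in a spanning forest of $G-B$. These degrees sum to at most $2(n-|B|)$. So component pieces contribute at most $2$ to $f(q)$.

Call an edge *bare* if no other path between its endpoints has its interior outside $B$. This is independent of whether the endpoints are in $B$. Bare edges outside $B$ are bridges of $G-B$, so there are at most $n$ of them. The expected number of bare edges between agents is thus at most $n/(1-q)^2$. Edge pieces are the bare edges inside $B$, so they contribute at most $2q/(1-q)^2\le1$. ∎

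A vertex of $B$ is a *hinge* if its degree in $I_B$ is at least two, and a *pendant* otherwise. Let $J$ be the subgraph of $I_B$ formed by the edges at hinges. A *thread* is a path in $J$ whose interior nodes have degree two in $J$. Let $\theta$ be the least number of threads that partition the edges of $J$.

**Lemma 6.** *For $0<q'\le q\le1/4$,*

$$\mathbb E\theta\le15q'n+6qn\,(f(q)-f(q')).$$

*Proof.* Form $S$ by keeping each vertex of $B$ independently with probability $q'/q$. Put

$$\tau=\sum_{v\in S}\deg_B(v),\qquad \Delta=\sum_{v\in B\setminus S}(\deg_B(v)-c(v)).$$

Lemma 5 gives $\mathbb E\tau\le3q'n$, and (3) gives $\mathbb E\Delta\le qn(f(q)-f(q'))$.

Call the at most $\tau$ pieces adjacent to $S$ *terminals*. Take a spanning forest of $I_B-S$, and repeatedly delete non-terminal nodes of degree at most one. The remaining forest $F$ has all its edges in $J$ and at most $\tau$ leaves. So it splits into at most $2\tau$ paths whose interior nodes have degree two in $F$.

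Consider a hinge $v\notin S$. If $c(v)\ge2$, she separates terminals in $c(v)$ different components, so her degree in $F$ is at least $c(v)$. If $c(v)\le1$, then $\deg_B(v)\le2(\deg_B(v)-c(v))$. Hence at most $\tau+2\Delta$ edges of $J$ lie outside $F$.

Make each of these edges a thread, and cut the paths of $F$ at their endpoints. This yields at most $2\tau+3(\tau+2\Delta)$ threads. ∎

### A.2 Counting ungrouped agents

Fix $t$ and a class of RT, so that $q=M^{1-t}$. Given $B$, each of its vertices is a member independently with probability $1/M$. Under truthful reports, the regions are the components of $G-A$, and $\Gamma$ is symmetric. We assume $|B|\ge2$, since otherwise bound (5) below is immediate.

Define a node $o$ of $I_B$ as follows. If the component of $G-B$ containing $0$ is a piece, it is $o$. Otherwise this component has a single neighbor. Let $o$ be that neighbor if she is a hinge, and her only piece if not. Every path from $0$ to a hinge gives a walk from $o$ in $I_B$ that uses only $B$-vertices of the path. Fix, as a function of $B$, a partition into at most $\theta+1$ threads in which $o$ is not an interior node.

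**Corridors.** A *stretch* is the part of a thread between two consecutive members $x,y$. Its interior, with the non-member pendants attached to it, is a component of $I_B-A$. Call the stretch *clean* if the piece next to $x$ has no member neighbor but $x$, and likewise for $y$.

By the Fact, a clean stretch gives a corridor with ends $x$ and $y$. Indeed, the first hinge after $x$ is a beacon separating her from all other members touching the region, and the same holds for $y$. A member who is a pendant is not an end, because her paths to $x$ and to $y$ share no beacon.

Every corridor contains a beacon that is a hinge. So any other corridor comes from an unclean stretch, or from a component of $I_B-A$ containing an endpoint of a thread.

Let $\beta$ be $\theta+1$ plus the number of unclean stretches. An unclean stretch has a piece adjacent both to a member hinge and to a second member. For an interior piece of degree $a$ in $I_B$, this has probability at most $2a/M^2$. Since $I_B$ has at most $3qn$ edges in expectation, there are at most $6qn/M^2$ unclean stretches in expectation.

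Apply Lemma 6 with $q'=M^{-1-t}$. The differences $f(M^{1-t})-f(M^{-1-t})$ sum over $t$ to at most $6$, by Lemma 5. Summing over the $M^t$ classes and averaging over the $M^2$ values of $t$ gives

$$\mathbb E\sum_{\text{classes}}\beta\le\frac{15n}M+\frac{36n}M+\frac{6n}M+M^{T+1}.\tag{4}$$

Call a member *good* if she lies between two clean stretches of a thread. Then $\Gamma$ maps her exactly to the two members next to her on it. The good members form at most $\beta$ maximal runs along threads.

At most $6\beta$ other members are hinges or ends of corridors. Each of these is the first or last member of a thread, bounds an unclean stretch, or is an end of one of the at most $2(\theta+1)$ corridors containing a thread endpoint.

A *segment* is a maximal nonempty sequence of traders between two gates of a run. A trader is *exposed* if she is a hinge or an end of a corridor, but lies in no segment. The marks are independent of the words. So, given the words, each run has at most $2k$ exposed traders in expectation. The number $X$ of exposed traders therefore has conditional expectation at most $6\beta+2k\beta\le5k\beta$.

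**Every segment is served as a whole.** Let $s,s'$ be its gates. The part of the thread strictly between them, with its pendants, is a component of $I_B-\{s,s'\}$ that does not contain $o$. So every path from $0$ to the segment passes through $s$ or $s'$.

Consider the first step that closes a trader of the segment. If it were a batch, $s$ or $s'$ would be visible with an open trader in its $\Gamma$-set, and step 1 would have applied instead. So it is a territory. The segment is connected under $\Gamma$, and its only other $\Gamma$-neighbors are $s$ and $s'$. Hence this territory is the whole segment, entered from one of its gates. It forms a route without forks and is served.

**There are at most $X+2$ batches.** We show that every batch other than the first and the last contains a hinge. Such a hinge is exposed, since segments are never batched.

Suppose such a batch contains only pendants. The process continues afterwards, so closing the batch makes a new member $y$ visible. On a path witnessing this, let $z$ be the last vertex in the batch, and let $b^+$ be the next $B$-vertex.

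Before the batch, $z$ was visible by some path. This path has an interior $B$-vertex, since otherwise $z$ would have been closed no later than the first batch. Let $b^-$ be its last interior $B$-vertex. Both $b^-$ and $b^+$ are adjacent to the only piece of $z$. So they are equal or are joined by a path with no interior $B$-vertex. Combining the three paths shows that $y$ was already visible, a contradiction.

**The count.** Let $g$ be the number of gates in the class; there are at most $g$ segments. Every trader in a territory is an end of a corridor, so she is exposed or lies in a segment. Each segment and each batch leaves fewer than $K$ agents ungrouped. The number of ungrouped members is therefore at most

$$g+X+Kg+K(X+2)\le(K+1)(g+X+2).\tag{5}$$

There are $n/k$ gates in expectation and at most $M^{T+1}$ classes. Summing (5) and using (4) with $M=k^2$ bounds the expected total by

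$$(K+1)\Big(\frac nk+5k\Big(\frac{57n}{M}+M^{T+1}\Big)+2M^{T+1}\Big)\le(K+1)\Big(\frac{286n}k+6kM^{T+1}\Big).\qquad∎$$
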